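\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator\Fix{Fix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title[A short proof of Yu's fixed point theorems]{A short proof of Yu's generalizations of the Zhou fixed point theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yu proved that the fixed points of a V-ascending correspondence on a nonempty complete lattice form a nonempty complete lattice, provided that the values are nonempty and are either all chain-subcomplete or all complete lattices. We prove both results by one short argument. It uses only Zorn's lemma and the existence of a fixed point of an increasing map, and it needs the hypothesis on the values only at points that are not fixed.
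\end{abstract}
\maketitle

\section{Introduction}

Order-theoretic fixed point theorems give the existence of solutions together with information on how the solutions are ordered. The basic example is due to Tarski \cite[Theorem 1]{Tar55}: the fixed points of an increasing self-map of a nonempty complete lattice form a nonempty complete lattice. Topkis \cite{Top79} brought this result to supermodular games. Since a player may have several best replies, game theory calls for a version for correspondences, which was found by Veinott \cite[Ch.~4, Theorem 14]{Vei92} and Zhou.

Given $F:S\to 2^S$, write $\Fix(F)$ for the set of $x\in S$ with $x\in F(x)$. The other terms used below are explained in Definitions \ref{df:poset} and \ref{df:asc}.

\begin{ft}[{\cite[Theorem 1]{Zho94}}]\label{ft:Zhou}
If $S$ is a nonempty complete lattice and $F:S\to 2^S$ is an ascending correspondence whose values are nonempty subcomplete sublattices of $S$, then $\Fix(F)$ is a nonempty complete lattice.
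\end{ft}

Echenique \cite{Ech05} gives a short constructive proof of Fact \ref{ft:Zhou}. Calciano \cite[Theorem 13]{Cal10} and Sabarwal \cite[Theorem 4]{Sab23} weaken its hypotheses, but require certain truncations of the values to have least elements. Yu makes no such requirement in the following two generalizations.

\begin{thm}[{Yu, \cite[Theorems 1.2 and 1.3]{Yu24a}}]\label{thm:Yu}
Let $F:S\to 2^S$ be a V-ascending correspondence with nonempty values on a nonempty complete lattice $S$. Assume that
\begin{enumerate}
\item\label{it:sub} every value of $F$ is chain-subcomplete in $S$, or
\item\label{it:cplt} every value of $F$ is a complete lattice in the induced order.
\end{enumerate}
Then $\Fix(F)$ is a nonempty complete lattice.
\end{thm}

The original paper treats the two cases separately, each with its own least fixed point lemma. Case (\ref{it:sub}) also depends on a lemma of Veinott proved by transfinite induction \cite[Lemma 2.7]{Yu24a}. The simplest proof that we know of is in the sequel \cite[Theorem 1.8]{Yu24b}, which covers both cases by allowing nonempty values that are chain-complete downwards and chain-bounded above. That proof first establishes an extremal fixed point theorem for correspondences \cite[Theorem 3.1 and Lemma 3.3]{Yu24b}. It then shows that truncating $F$ at a supremum of fixed points leaves the values nonempty, and applies the extremal theorem to each truncation \cite[Lemma 5.2 and Theorem 5.1]{Yu24b}.

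\subsection*{Main results}
We give a proof of Theorem \ref{thm:Yu} that needs no auxiliary theorem on correspondences. At no extra cost, it yields the following slightly stronger statement, which also contains \cite[Theorem 1.8]{Yu24b}.

\begin{thm}\label{thm:main}
Let $F:S\to 2^S$ be a V-ascending correspondence on a nonempty complete lattice $S$. Assume that for every $x\in S\setminus\Fix(F)$, the poset $F(x)$ has a maximal element and is chain-complete downwards. Then $\Fix(F)$ is a nonempty complete lattice.
\end{thm}

The proofs in \cite{Yu24a} and \cite{Yu24b} construct the \emph{least} fixed point above a set $U$ of fixed points. We only look for \emph{some} fixed point between two sets $U\le V$ of fixed points. If there is none, then every point of the interval between $U$ and $V$ is strictly above $U$ and strictly below $V$, and strict inequalities are what the V-ascending condition asks for. An arbitrary choice of minimal elements above $U$ in the values of $F$ is then an increasing self-map of the interval, and its fixed point gives a contradiction. No separate argument is needed for nonemptiness, for the least fixed point, or for the endpoints of the interval.

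The ingredients have precedents. For single-valued maps, it is standard in the theory of hyperconvex spaces and their order analogs to study the fixed point set through invariant intersections of balls centered at fixed points; see Baillon \cite{Bai88} and Khamsi and Pouzet \cite[Proposition 3.4]{KP18}. For increasing selections, see Kukushkin \cite{Kuk13}. The computations with maximal elements, minimal elements and infima of chains in Section \ref{sec:main} are close to those in \cite[Section 5]{Yu24b}. Strict inequalities on both sides are obtained by contradiction in \cite[Theorem 6.2]{Yu24b}, a result on chain-complete posets. Our contribution is to combine these ideas so that Theorem \ref{thm:Yu} reduces to the existence of one fixed point of one increasing map.

\section{Preliminaries}

We fix the terminology, give two examples concerning the hypotheses of Theorem \ref{thm:main}, and prove the only lemma that we need. For subsets $A,B$ of a poset, $A\le B$ means that $a\le b$ for all $a\in A$ and $b\in B$. We write $A\le b$ for $A\le\{b\}$. Subsets always carry the induced order.

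\begin{df}\label{df:poset}
Let $P$ be a poset and $T\subset P$.
\begin{enumerate}
\item We call $P$ a \emph{complete lattice} if each nonempty subset has a supremum and an infimum in $P$.
\item We call $P$ \emph{chain-complete downwards} if each nonempty chain has an infimum in $P$, and \emph{chain-bounded above} if each nonempty chain has an upper bound in $P$.
\item We call $T$ a \emph{subcomplete sublattice} of $P$ (resp.\ \emph{chain-subcomplete} in $P$) if $\sup_PA$ and $\inf_PA$ exist and lie in $T$ for each nonempty subset (resp.\ nonempty chain) $A\subset T$.
\end{enumerate}
\end{df}

In a nonempty complete lattice $S$, we put $\sup_S\emptyset=\min S$ and $\inf_S\emptyset=\max S$. For $a\le b$, the interval $[a,b]=\{x\in S:a\le x\le b\}$ is again a nonempty complete lattice. The symbols $\vee$ and $\wedge$ always refer to $S$.

\begin{df}[{\cite[Ch.~4, Sec.~3]{Vei92}}]\label{df:asc}
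A correspondence $F:S\to 2^S$ on a lattice $S$ is \emph{V-ascending} if
\[
y\wedge y'\in F(x)\quad\text{and}\quad y\vee y'\in F(x')
\]
whenever $x<x'$, $y\in F(x)$ and $y'\in F(x')$. It is \emph{ascending} if this also holds for $x=x'$.
\end{df}

\begin{eg}
On $S=[0,3]$, let $F(x)=\{1\}$ for $x\le1$, let $F(x)=(1,2)$ for $1<x<2$, and let $F(x)=\{2\}$ for $x\ge2$. This correspondence is ascending, and its values outside $\Fix(F)=[1,2]$ are singletons, so Theorem \ref{thm:main} applies. Theorem \ref{thm:Yu} and \cite[Theorem 1.8]{Yu24b} do not apply, because $(1,2)$ has no maximal element.
\end{eg}

\begin{eg}
Neither condition on the values in Theorem \ref{thm:main} can be dropped. On $S=[-1,1]$, the constant correspondence with value $T\subset S$ is ascending, and its set of fixed points is $T$. The set $T=[-1,1)$ is chain-complete downwards, and the set $T=S\setminus\{0\}$ has a greatest element. Neither is a complete lattice.
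\end{eg}

\begin{lm}[Tarski]\label{lm:Tarski}
An increasing self-map $f$ of a nonempty complete lattice $L$ has a fixed point.
\end{lm}
\begin{proof}
Let $A=\{x\in L:f(x)\le x\}$ and $a=\inf_LA$. For $x\in A$ we have $f(a)\le f(x)\le x$, so $f(a)\le a$. Applying $f$ gives $f(a)\in A$, so $a\le f(a)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

It suffices to show that for any subsets $U\le V$ of $\Fix(F)$, possibly empty, the interval
\[
I:=[\sup\nolimits_SU,\ \inf\nolimits_SV]
\]
contains a fixed point of $F$. Indeed, $\Fix(F)$ is then nonempty. If $V$ is the set of all upper bounds of $U$ in $\Fix(F)$, then a fixed point in $I$ is the supremum of $U$ in $\Fix(F)$. Infima are obtained symmetrically.

Suppose that $I$ contains no fixed point. Then $u<x<v$ for all $u\in U$, $x\in I$ and $v\in V$. For $x\in I$, put
\[
G(x):=\{y\in F(x):U\le y\}.
\]

We claim that $G(x)$ has a minimal element. Let $y$ be either a maximal element of $F(x)$, or the infimum in $F(x)$ of a nonempty chain $C\subset G(x)$. For every $u\in U$, we have $u\in F(u)$ and $u<x$, so $u\vee y\in F(x)$. This forces $u\vee y=y$: in the first case by maximality, and in the second because $u\vee y$ is a lower bound of $C$. Hence $y\in G(x)$. Thus $G(x)$ is nonempty and contains a lower bound of each of its nonempty chains, and the claim follows from Zorn's lemma.

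For each $x\in I$, choose any minimal element $f(x)$ of $G(x)$. Then
\begin{equation}\label{eq:key}
f(x)\le y\quad\text{whenever } x<x'\text{ in }S,\ y\in F(x')\text{ and } U\le y.
\end{equation}
Indeed, $f(x)\wedge y$ lies in $F(x)$ and is above $U$, so it equals $f(x)$ by minimality.

Taking $x'=y\in V$ in \eqref{eq:key} gives $U\le f(x)\le V$, so $f$ maps $I$ into $I$. Taking $x'\in I$ and $y=f(x')$ shows that $f$ is increasing. By Lemma \ref{lm:Tarski}, some $x\in I$ satisfies $x=f(x)\in F(x)$, a contradiction.\qed

\section{Proof of Theorem \ref{thm:Yu}}

We check the hypothesis of Theorem \ref{thm:main}. In case (\ref{it:sub}), for each nonempty chain $C\subset F(x)$, the element $\inf_SC$ lies in $F(x)$, so it is the infimum of $C$ in $F(x)$. Also $\sup_SC\in F(x)$, so $F(x)$ has a maximal element by Zorn's lemma. In case (\ref{it:cplt}), the poset $F(x)$ has a greatest element, and all its nonempty subsets have infima.\qed

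\begin{rk}
In case (\ref{it:cplt}), the proof needs no choice. The argument of Section \ref{sec:main} for the infimum of $C$ works equally well for $C=G(x)$, so one may define $f(x)=\inf_{F(x)}G(x)$.

In case (\ref{it:sub}), some form of choice is unavoidable. If ZF is consistent, then so is ZF together with the existence of an infinite set $X$ whose subsets are all finite or cofinite; see \cite{Jec73}. Let $T$ be the set of finite subsets of such an $X$. Every chain in $T$ is finite. Otherwise, listing its members by size would give $A_0\subsetneq A_1\subsetneq\cdots$, and $\bigcup_n(A_{2n+1}\setminus A_{2n})$ would be neither finite nor cofinite. Hence $T$ is a chain-subcomplete sublattice of the complete lattice $2^X$. The constant correspondence with value $T$ is ascending and satisfies (\ref{it:sub}), but its fixed point set $T$ has no greatest element.
\end{rk}

\section{Conclusion}

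Both of Yu's generalizations of the Zhou fixed point theorem follow from finding a fixed point between two sets of fixed points. This takes one selection and one application of Lemma \ref{lm:Tarski}. The application to supermodular games in \cite[Section 5]{Yu24a}, which we do not reprove, uses Theorem \ref{thm:Yu} only through its statement, so the present proof can replace the original one there.

\end{document}
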